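\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\C}{\mathbb C}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{Sharp criteria for the small-time approximate controllability of some bilinear Schr\"odinger equations with magnetic drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

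\begin{document}
\maketitle

\begin{abstract}
We consider Schr\"odinger equations on $\R^d$ or $\T^d$ with electric controls and a $C^1$ magnetic potential in the drift. When the electric potential of the drift is bounded, we give necessary and sufficient conditions for small-time approximate controllability in four situations:
(i) the controls are a quadratic trap and $C^1$ potentials of at most quadratic growth, and no proper linear subspace is invariant under the magnetic and control forces;
(ii) the controls are a quadratic trap and one bounded analytic potential, in a nonzero uniform magnetic field in dimension $2$ or $3$;
(iii) the controls include $d$ independent Fourier modes on $\T^d$, or all uniform electric fields on $\R^d$, the magnetic field and the other control potentials being then of sublinear growth;
(iv) the only control is a uniform electric field of fixed direction in the plane, and the magnetic field is $C^1$ and constant outside a compact set.
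When the conditions hold, every unitary operator is approximately reachable in small time, in the strong topology and up to a global phase. The magnetic field can be the cause of controllability: if $d\ge2$ and the field has a finite limit at infinity, uniform electric fields alone control the equation in small time exactly when the magnetic field is not constant.
\end{abstract}

\section{Introduction}

\subsection{The model}

Let $M$ be $\R^d$ or $\T^d=\R^d/2\pi\Z^d$. Functions on $\T^d$ are identified with periodic functions on $\R^d$. The equation studied in this article is
\begin{equation}\label{eq:schro}
\begin{cases}
i\partial_t\psi=\Big(-\Delta_A+V(x)+\sum_{j=1}^m u_j(t)W_j(x)\Big)\psi, & (t,x)\in(0,T)\times M,\\
\psi(0,\cdot)=\psi_0,
\end{cases}
\end{equation}
where $\Delta_A=(\nabla-iA)^2$. We write $H=-\Delta_A+V$ for the drift. The magnetic field is the two-form $B=dA$, that is,
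\[
B(x)(v,w)=\sum_{j,k}B_{jk}(x)v_jw_k,\qquad B_{jk}=\partial_jA_k-\partial_kA_j .
\]
We always assume that $A\in C^1(M,\R^d)$, that $V,W_1,\dots,W_m\in L^\infty_{\rm loc}(M,\R)$ and, if $M=\R^d$, that
\begin{equation}\label{eq:hyp}
V(x)\ge -C(1+|x|^2),\qquad |W_j(x)|\le C(1+|x|^2)
\end{equation}
for some $C>0$. The operator $H+\sum_ju_jW_j$ is then essentially self-adjoint on $C_c^\infty(M)$ for each $u\in\R^m$ (see \cite{LS} and \cite[Section 1.3]{Poz}). A piecewise constant control $u$ on $[0,T]$ thus defines a unitary propagator $U(T;u)$. We denote by $\mathcal S$ the unit sphere of $L^2(M,\C)$.

\begin{definition}
System \eqref{eq:schro} is \textbf{approximately controllable} if, given $\psi_0,\psi_1\in\mathcal S$ and $\varepsilon>0$, one can find $T\ge0$, $\theta\in\R$ and a piecewise constant $u$ with $\|U(T;u)\psi_0-e^{i\theta}\psi_1\|<\varepsilon$. It is \textbf{small-time approximately controllable (STAC)} if one can always take $T\le\varepsilon$.

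It is \textbf{small-time operator controllable (STOC)} if, given a unitary operator $L$, states $\psi_1,\dots,\psi_n$ and $\varepsilon>0$, one can find $T\le\varepsilon$, $\theta$ and $u$ with $\|U(T;u)\psi_l-e^{i\theta}L\psi_l\|<\varepsilon$ for all $l$.
\end{definition}

Clearly STOC implies STAC.

\subsection{Bibliographic comments}

For $A=0$ and a drift with discrete spectrum, approximate controllability in large time is a generic property \cite{CMSB,MS}. Small times are more rigid. Beauchard, Coron and Teismann \cite{BCT} proved that the dipolar system, in which $W_j=x_j$ for $j=1,\dots,d$, is not STAC when $A=0$ and $V$ is smooth and subquadratic.

On the positive side, Duca and Nersesyan \cite{DN} adapted the saturation method of Agrachev and Sarychev \cite{AS} to control phases on $\T^d$, and determined which sets of Fourier modes are saturating. Duca and Pozzoli \cite{DP} treated phases on $\R^d$. The first STAC equations of the form \eqref{eq:schro} are due to Beauchard and Pozzoli, who used dilations in \cite{BP1} and diffeomorphisms in \cite{BP2}. Their results have since been extended to nonlinear equations \cite{BCP,Ner}, to compact normal homogeneous spaces \cite{Par} and to all compact connected Riemannian manifolds \cite{BDP}. In these works the drift contains no magnetic field.

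The closest work to ours is that of Pozzoli \cite{Poz}, who proves that \eqref{eq:schro} is STAC in the following cases.
\begin{itemize}
\item[(P1)] $M=\R^d$, $\la A(x),x\ra\equiv0$, and the control potentials are $|x|^2$ and $W$, where $W$ belongs to a certain dense subset of $L^\infty(\R^d)$.
\item[(P2)] $A$ is arbitrary, and the control potentials are $x_1,\dots,x_d,e^{-|x|^2/2}$ on $\R^d$, or the sines and cosines of $x_1,\dots,x_{d-1},x_1+\dots+x_d$ on $\T^d$.
\end{itemize}
The same paper shows that (P1) fails for $V=W=0$ in a uniform field, for $d=2,3$. In (P1) and (P2) the controls would already suffice for $A=0$, and the magnetic field is treated as a perturbation.

Here we replace these sufficient conditions by necessary and sufficient ones, under the assumptions stated below. The field $B$ enters the criteria in the same way as the control potentials. In particular, it can make controllable a system which is not controllable for $A=0$.

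\subsection{Results}

Given an orthogonal decomposition $\R^d=E\oplus F$, we write $x=x'+x''$ with $x'\in E$ and $x''\in F$.

\begin{definition}\label{def:obstructions}
System \eqref{eq:schro} is
\begin{itemize}
\item \textbf{periodic} if there is $a\in M\setminus\{0\}$ such that $B(\cdot+a)=B$ and each $W_j(\cdot+a)-W_j$ is constant;
\item \textbf{split} if there is an orthogonal decomposition $\R^d=E\oplus F$, with $E,F\neq\{0\}$, such that $B(v,w)\equiv0$ for all $v\in E$, $w\in F$, and each $W_j$ is the sum of a function of $x'$ and a function of $x''$;
\item \textbf{quadratic} if $M=\R^d$, $B$ is constant and each $W_j$ is a polynomial of degree at most $2$.
\end{itemize}
\end{definition}

These properties depend neither on $V$ nor on the gauge. Each of them prevents controllability, for elementary reasons.

\begin{theorem}\label{thm:obstruction}
Let $V$ be bounded. If \eqref{eq:schro} is periodic, split or quadratic, then it is not STAC.
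\end{theorem}

Our main results are converses of this statement.

\subsubsection{A quadratic trap in $\R^d$}

Suppose that the $W_j$ are $C^1$. We call a linear subspace $E\subset\R^d$, possibly $\{0\}$, \emph{invariant} if
\[
\nabla W_j(x)\in E\quad\text{and}\quad B(x)(v,w)=0\qquad\text{for all } j,\ \text{all } x,v\in E,\ \text{and all } w\in E^\perp .
\]
This means that the control forces and the Lorentz force acting on a classical particle which moves in $E$ are tangent to $E$.

\begin{theorem}\label{thm:trap}
Let $M=\R^d$, $W_1=|x|^2$ and $W_2,\dots,W_m\in C^1(\R^d)$. Assume that $\R^d$ is the only invariant subspace. If \eqref{eq:schro} is neither split nor quadratic, then it is STOC. When $V$ is bounded, this condition is also necessary for STAC.
\end{theorem}

In contrast with (P1), the conditions are explicit and $A$ need not be tangent to the spheres. Here are two examples with $m=2$ and $W_2=W$.
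\begin{itemize}
\item If $d=2$ and $B(0)\ne0$, every bounded $W\in C^1$ with $\nabla W(0)\neq0$ gives a STOC system.
\item In any dimension, let $W=\exp(-\sum_jc_j(x_j-1)^2)$, with distinct $c_j>0$. The system is STOC for all $A$ and $V$. Indeed, an invariant subspace contains $\nabla W(0)=2W(0)c$ and is stable under the Hessian $W(0)(4cc^\top-2\operatorname{diag}(c))$. It is thus stable under $\operatorname{diag}(c)$, and equals $\R^d$. Moreover, a nonzero function tending to $0$ at infinity is neither a polynomial nor a sum $W'(x')+W''(x'')$.
\end{itemize}
Statement (P1) itself also holds without the condition $\la A,x\ra=0$; see Remark \ref{rem:dense}.

For the uniform fields considered in \cite{Poz} and analytic $W$, no hypothesis on invariant subspaces is needed. Let $\mathcal O_2=SO(2)$, and let $\mathcal O_3$ be the group generated by the rotations about the $x_3$-axis and the reflection $x_3\mapsto-x_3$. These are the linear isometries which preserve the fields below.

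\begin{theorem}\label{thm:uniform}
Let $b\neq0$, and let $A=b(-x_2,x_1)$ on $\R^2$ or $A=b(-x_2,x_1,0)$ on $\R^3$. Let $V$ be bounded, and let the control potentials be $|x|^2$ and a bounded real-analytic function $W$. The following are equivalent.
\begin{enumerate}
\item The system is STAC.
\item The system is STOC.
\item No element of $\mathcal O_d$ other than the identity leaves $W$ invariant and, if $d=3$, $W$ is not of the form $W'(x_1,x_2)+W''(x_3)$.
\end{enumerate}
\end{theorem}

\subsubsection{Dipolar controls in $\R^d$ and Fourier controls in $\T^d$}

\begin{theorem}\label{thm:dipole}
Assume one of the following:
\begin{itemize}
\item[(a)] $M=\R^d$, $m\ge d$, $W_j=x_j$ for $j\le d$, and $W_j(x)=o(|x|)$ at infinity for $j>d$;
\item[(b)] $M=\T^d$, and the span of the $W_j$ contains $\cos\la k,x\ra$ and $\sin\la k,x\ra$ for $d$ linearly independent vectors $k\in\Z^d$.
\end{itemize}
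Then the following statements hold.
\begin{enumerate}
\item In case (a), assume also that $B(x)=o(|x|)$. If \eqref{eq:schro} is neither periodic nor split, then it is STOC. When $V$ is bounded, this condition is also necessary for STAC.
\item If the system obtained by setting $A=0$ is neither periodic nor split, then \eqref{eq:schro} is STOC for every $A\in C^1$, whatever the growth of $B$.
\end{enumerate}
\end{theorem}

Both systems of (P2) are covered by item 2. Item 1 shows that the Gaussian potential in (P2) can often be dropped.

\begin{corollary}\label{cor:examples}
\begin{enumerate}
\item On $\R^d$, take the control potentials $x_1,\dots,x_d,W$, where $W\in L^\infty$ is nonzero and tends to $0$ at infinity. The system is STOC for every $A$.
\item On $\R^d$ with $d\ge2$, take only the control potentials $x_1,\dots,x_d$, and let $V$ be bounded. If $B$ has a finite limit at infinity, the system is STAC if and only if $B$ is not constant. If $d=2$ and $B=o(|x|)$, it is STAC if and only if $B$ has no nonzero period.
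\item On $\T^d$, take the control potentials $\cos x_j,\sin x_j$, $j=1,\dots,d$. The system is STAC if and only if the graph on $\{1,\dots,d\}$ whose edges are the pairs $\{j,k\}$ with $B_{jk}\not\equiv0$ is connected.
\end{enumerate}
\end{corollary}

Thus any nonzero compactly supported magnetic field, however weak, removes the obstruction found in \cite{BCT}.

\subsubsection{One linear control in the plane}

In the plane, the three controls of (P2) can sometimes be reduced to the first one.

\begin{theorem}\label{thm:hall}
Let $M=\R^2$, $m=1$ and $W_1=x_1$. Let $V$ be bounded and $B_{12}=b+\beta$, with $b\in\R$ and $\beta\in C^1_c(\R^2)$. Set
\[
X(x_2)=\int_\R\beta(x_1,x_2)\,dx_1 .
\]
If $b\neq0$ and $X\not\equiv0$, the system is STOC. Otherwise it is not STAC.
\end{theorem}

We now describe the method. Fast transport along a gradient field is accompanied by a phase, the circulation of $A$ along the trajectory. This phase is computed in \cite{Poz}, and it is cancelled there by means of the other controls. We use it instead. Transport around a closed loop leaves only the flux of $B$ through the loop, so the components of $B$ become new control potentials. This is the classical relation between holonomy and curvature \cite{AmS}, familiar from magnetic translations \cite{Zak}. We then study the space of all phases available in small time, and show that it can be a proper subspace only if one of the listed obstructions is present.

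Some cases are left open. Necessity is proved only for bounded $V$. Outside the setting of Theorem \ref{thm:uniform}, we give no criterion for a quadratic trap with a proper invariant subspace. For dipolar controls, we give only a sufficient condition when $B$ is not $o(|x|)$.

\subsection{Structure of the article}

Section \ref{sec:notions} fixes the notation and the basic tools, and Section \ref{sec:obstruction} contains the proof of Theorem \ref{thm:obstruction}. Magnetic flows and the phases they produce are studied in Section \ref{sec:flows}. Section \ref{sec:unitary} passes from phases to arbitrary unitary operators. Theorems \ref{thm:trap} and \ref{thm:uniform} are proved in Section \ref{sec:trap}, Theorem \ref{thm:dipole} and its corollary in Section \ref{sec:dipole}, and Theorem \ref{thm:hall} in Section \ref{sec:hall}.

\section{Some control notions}\label{sec:notions}

Limits and closures of operators are taken in the unitary group with the strong topology, for which the product is continuous. The next definition is the variant of the notion of small-time approximately reachable operator \cite{BP1,BP2} in which one control serves finitely many states at once.

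\begin{definition}
Let $\mathcal R_T$ be the set of operators $e^{i\theta}U(T';u)$ with $T'\le T$. We set
\[
\cG_T=\bigcap_{T'>T}\overline{\mathcal R_{T'}},\qquad \cG=\cG_0,
\]
\[
\cP=\{\varphi:M\to\R\ \text{measurable}\ ;\ e^{it\varphi}\in\cG\ \text{for all }t\in\R\},\qquad \cP_\C=\cP+i\cP .
\]
We say that $\cP$ is \textbf{full} if it contains every real measurable function.
\end{definition}

The system is STOC exactly when $\cG$ is the whole unitary group. Each $\cG_T$ is closed, and concatenation of controls gives $\cG_T\cG_{T'}\subset\cG_{T+T'}$. If $L_n\in\cG_{T_n}$, $T_n\to0$ and $L_n\to L$, then $L\in\cG$. We use these remarks without further mention, together with two standard facts.

\begin{itemize}
\item[(F1)] Let $K_n,K$ be self-adjoint and let $\mathcal D$ be a core of $K$. Suppose that each $\psi\in\mathcal D$ lies in $D(K_n)$ for large $n$, and that $K_n\psi\to K\psi$. Then $e^{iK_n}\to e^{iK}$. Indeed, $(K_n+i)^{-1}(K+i)\psi-\psi=(K_n+i)^{-1}(K-K_n)\psi\to0$, so the resolvents converge strongly, and \cite[Theorem VIII.21]{RS} applies. We always take $\mathcal D=C_c^\infty$.
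\item[(F2)] If $K,K'$ are self-adjoint and $K+K'$ is essentially self-adjoint on $D(K)\cap D(K')$, then $(e^{iK/n}e^{iK'/n})^n\to e^{i(K+K')}$ \cite[Theorem VIII.31]{RS}. In our applications the sum is already essentially self-adjoint on $C_c^\infty$.
\end{itemize}

\begin{lemma}\label{lem:P}
The set $\cP$ is a vector space containing the constants and $W_1,\dots,W_m$. It is closed under almost everywhere convergence, and hence under convergence in $L^1_{\rm loc}$.
\end{lemma}

\begin{proof}
By (F1), $e^{-i(\tau H-tW_j)}\in\mathcal R_\tau$ converges to $e^{itW_j}$ as $\tau\to0^+$. The rest follows from dominated convergence, since $\cG$ is a closed semigroup.
\end{proof}

In particular, $\cP$ is full as soon as it contains all trigonometric polynomials. The next lemma reverses time by means of the periodicity of the harmonic oscillator; see \cite{AKP} for related uses of this idea.

\begin{lemma}\label{lem:reverse}
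Let $\cG'$ be a closed semigroup of unitary operators on $L^2(\R^d)$ containing $e^{it\Delta}$ for $t\ge0$ and $e^{it|x|^2}$ for $t\in\R$. Then $\cG'$ contains $e^{it(\Delta-|x|^2)}$ and $e^{it\Delta}$ for all $t\in\R$. It is stable under conjugation by the Fourier transform and by its inverse.
\end{lemma}

\begin{proof}
By (F2), $e^{it(\Delta-|x|^2)}\in\cG'$ for $t\ge0$. This group is $2\pi$-periodic, so the same holds for all $t$. At $t=\pm\pi/4$ it gives the Fourier transform and its inverse, up to scalars. Finally, $e^{it\Delta}$ is a Fourier conjugate of $e^{-it|x|^2}$.
\end{proof}

If $\chi\in C^2(M,\R)$, conjugation by $e^{i\chi}$ preserves the core $C^2_c(M)$ and replaces $A$ by $A+\nabla\chi$ in \eqref{eq:schro}. Such a change of gauge does not affect controllability. On $\R^d$, any two $C^1$ potentials with the same field are related in this way.

We shall use the notation
\[
D_\lambda\psi=\lambda^{d/2}\psi(\lambda\,\cdot),\qquad \delta_ag=g(\cdot+a)-g,\qquad \Gamma(g,h)=\sum_j\partial_jg\,\partial_jh .
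\]
A function $g\in L^1_{\rm loc}(\R^d)$ is the sum of a function of $x'$ and a function of $x''$ if and only if $\delta_a\delta_{a'}g=0$ for all $a\in E$ and $a'\in F$. We then say that $g$ \emph{splits}.

\section{Proof of Theorem \ref{thm:obstruction}}\label{sec:obstruction}

By Duhamel's formula, removing $V$ changes $U(T;u)$ by at most $T\|V\|_\infty$ in operator norm. It is therefore enough to show that the system is not approximately controllable when $V=0$.

\step{The periodic case.} The one-form $\delta_aA$ is closed, and it has zero mean if $M=\T^d$. Hence $\delta_aA=\nabla\chi$ with $\chi\in C^2(M)$. The unitary operator $S\psi=e^{-i\chi}\psi(\cdot+a)$ commutes with $\Delta_A$, and $SW_jS^{-1}-W_j$ is a constant. So $S$ commutes with every propagator up to a scalar, and $|\la S\psi,\psi\ra|$ is conserved. This continuous function of $\psi\in\mathcal S$ ignores global phases. It vanishes on states with small support, and it is not identically zero since $S\neq0$. This excludes approximate controllability.

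\step{The split case.} Since $dB=0$ and the mixed components of $B$ vanish, $B|_{E\times E}$ depends only on $x'$ and $B|_{F\times F}$ only on $x''$. If $M=\T^d$, the frequencies of the $W_j$ and of $B$ therefore lie in $E\cup F$. We may assume that they generate $\Z^d$, for otherwise the system is periodic. Then $\Z^d=(\Z^d\cap E)\oplus(\Z^d\cap F)$. So in both cases $M$ is a Riemannian product $M'\times M''$ whose factors are tangent to $E$ and $F$.

Write $A=A'+A''$ with values in $E$ and $F$. The potential $A'(x')+A''(x'')$ has the same field as $A$. After a change of gauge, $A$ equals this potential up to a constant vector. The propagators are then tensor products on $L^2(M')\otimes L^2(M'')$. They preserve the set of product states, which is a closed proper subset of $\mathcal S$.

\step{The quadratic case.} After a change of gauge, $A$ is linear. The Hamiltonians are then polynomials of degree at most two in $x$ and $-i\nabla$. Their propagators preserve the set of Gaussians $\exp(-x^\top Zx+\zeta^\top x+c)$, where $Z$ is complex symmetric, $\operatorname{Re}Z>0$, $\zeta\in\C^d$ and $c\in\C$ \cite[Chapter 4]{Fol}. For such a function, $\int\psi(-x)\overline{\psi(x)}\,dx$ is a value of the Fourier transform of a positive centred Gaussian, so it is positive. For an odd state this integral equals $-1$. Hence odd states cannot be approached from a Gaussian. \qed

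\section{Control of magnetic flows}\label{sec:flows}

\subsection{Flows and holonomy}

Let ${\rm Vec}(M)$ be the space of smooth vector fields with bounded first derivatives, and let $\phi_f^t$ be the flow of $f\in{\rm Vec}(M)$. For a diffeomorphism $P$, let $\cL_P\psi=|\det DP|^{1/2}\psi\circ P$. The \emph{magnetic flow} of $f$ is the unitary group
\[
\cM_f^t=\exp\Big(-i\int_0^t\la A,f\ra\circ\phi_f^s\,ds\Big)\cL_{\phi_f^t}.
\]
Its generator is $\mathcal T_f=\la f,\nabla-iA\ra+\frac12\operatorname{div}f$. The group preserves $C_c^1(M)$, which is therefore a core of $\mathcal T_f$. By mollification, so is $C_c^\infty(M)$. A product of magnetic flows has the form
\begin{equation}\label{eq:product}
(\cM_{f_1}^{t_1}\cdots\cM_{f_n}^{t_n}\psi)(x)=e^{-i\int_{\gamma_x}A}\,(\cL_P\psi)(x),
\end{equation}
where the path $\gamma_x$ starts at $x$, follows $f_1,\dots,f_n$ for the times $t_1,\dots,t_n$, and ends at $P(x)$.

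We call $f$ \emph{admissible} if $\cM_f^t\in\cG$ for all $t\in\R$. The two limits used in item 1 below come from \cite{DN} and \cite{BP2}, and from \cite{Poz} in the magnetic case.

\begin{proposition}\label{prop:flows}
\begin{enumerate}
\item Let $\varphi\in\cP$ be smooth, with $\nabla\varphi\in{\rm Vec}(M)$. Then $e^{-it|\nabla\varphi|^2}\in\cG$ for $t\ge0$. If $|\nabla\varphi|^2\in\cP$, then $\nabla\varphi$ is admissible.
\item If $f$ is admissible and $\varphi\in\cP$, then $\varphi\circ\phi_f^t\in\cP$. If moreover $\varphi\in C^1$, then $\la f,\nabla\varphi\ra\in\cP$.
\item If $f$ and $g$ are admissible and commute, then $B(f,g)\in\cP$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{1.} On $C_c^\infty(M)$ we have
\begin{equation}\label{eq:conj}
e^{-i\lambda\varphi}He^{i\lambda\varphi}=H-2i\lambda\mathcal T_{\nabla\varphi}+\lambda^2|\nabla\varphi|^2 .
\end{equation}
The operator $e^{-i\lambda\varphi}e^{-itH/\lambda^2}e^{i\lambda\varphi}$ belongs to $\cG_{t/\lambda^2}$. By (F1), it converges to $e^{-it|\nabla\varphi|^2}$ as $\lambda\to\infty$.

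Suppose now that $|\nabla\varphi|^2\in\cP$. The potential $V-\lambda^2|\nabla\varphi|^2$ satisfies \eqref{eq:hyp}, so (F2) gives
\[
e^{-i\lambda\varphi}\,e^{-i\tau(H-\lambda^2|\nabla\varphi|^2)}\,e^{i\lambda\varphi}\in\cG_\tau\qquad(\tau>0,\ \lambda\in\R).
\]
Fix $t\in\R$ and take $\lambda=-t/(2\tau)$. By \eqref{eq:conj}, this operator is the exponential of a skew-adjoint operator equal to $-i\tau H+t\mathcal T_{\nabla\varphi}$ on $C_c^\infty$. By (F1), it converges to $\cM^t_{\nabla\varphi}$ as $\tau\to0$.

\emph{2.} We have $\cM_f^te^{ir\varphi}\cM_f^{-t}=e^{ir\varphi\circ\phi_f^t}$. For the second claim, let $t\to0$ in $(\varphi\circ\phi_f^t-\varphi)/t$.

\emph{3.} By \eqref{eq:product} and Stokes' formula, $\cM_f^s\cM_g^t\cM_f^{-s}\cM_g^{-t}$ is the multiplication by
\[
\exp\Big(-i\int_0^s\!\!\int_0^tB(f,g)\circ\phi_f^\sigma\circ\phi_g^\tau\,d\tau\,d\sigma\Big).
\]
Take $s=r/n$ and $t=1/n$, and raise this element of $\cG$ to the power $n^2$. Since $B$ is continuous, the result converges to $e^{-irB(f,g)}$, for every $r\in\R$.
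\end{proof}

\subsection{Reachable frequencies}

Let $\widehat M=\R^d$ if $M=\R^d$, and $\widehat M=\Z^d$ if $M=\T^d$. Write $e_\xi(x)=e^{i\la\xi,x\ra}$, and set
\[
\Sigma=\{\xi\in\widehat M\ ;\ e_\xi\in\cP_\C\}.
\]
This set is closed and symmetric, and it contains $0$. If $\Sigma=\widehat M$, then $\cP$ is full. Item 3 below adapts the saturation argument of \cite[Section 4]{DN}.

\begin{proposition}\label{prop:freq}
\begin{enumerate}
\item For $\xi\in\Sigma$ and $\alpha\in\R$, the field $f_{\xi,\alpha}=\cos(\la\xi,x\ra+\alpha)\,\xi$ is admissible.
\item If $\xi,\eta\in\Sigma$ are orthogonal, then $e_{\xi+\eta}B(\xi,\eta)\in\cP_\C$.
\item Either $\Sigma=\{0\}$, or $\Sigma=\Lambda_1\cup\dots\cup\Lambda_r$, where the $\Lambda_l$ are nonzero closed subgroups of $\widehat M$ spanning mutually orthogonal subspaces.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{1.} Let $\varphi_\alpha=\sin(\la\xi,x\ra+\alpha)\in\cP$. The sum $|\nabla\varphi_\alpha|^2+|\nabla\varphi_{\alpha+\pi/2}|^2$ is constant. The first claim of Proposition \ref{prop:flows}(1), applied to both functions, gives $|\nabla\varphi_\alpha|^2\in\cP$. The second claim then shows that $f_{\xi,\alpha}=\nabla\varphi_\alpha$ is admissible.

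\emph{2.} The fields $f_{\xi,\alpha}$ and $f_{\eta,\alpha'}$ commute. Apply Proposition \ref{prop:flows}(3), and take complex linear combinations over $\alpha,\alpha'\in\{0,\pi/2\}$.

\emph{3.} Write $\xi\sim\eta$ if $\la\xi,\eta\ra\neq0$. For $\xi,\eta\in\Sigma$, differentiating $e_\eta$ along the fields $f_{\xi,\alpha}$ gives $\la\xi,\eta\ra e_{\xi+\eta}\in\cP_\C$. So $\xi\sim\eta$ implies $\xi+\eta\in\Sigma$. It follows that $\Z\xi\subset\Sigma$ for $\xi\in\Sigma$, and then that
\begin{equation}\label{eq:rule}
\xi,\eta\in\Sigma,\quad \xi\sim\eta\quad\Longrightarrow\quad \xi+\Z\eta\subset\Sigma .
\end{equation}
The connected components of the graph $(\Sigma\setminus\{0\},\sim)$ are mutually orthogonal, so there are at most $d$ of them. If $\mathcal C$ is one of them, then $\Lambda=\mathcal C\cup\{0\}=\Sigma\cap\operatorname{span}\mathcal C$ is closed and symmetric. It remains to prove that $\xi+\eta\in\Sigma$ for all $\xi,\eta\in\mathcal C$.

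By \eqref{eq:rule}, a chain $\zeta_0\sim\zeta_1\sim\zeta_2\sim\zeta_3$ in $\Sigma$ can be shortened to $\zeta_0\sim\zeta_1+n\zeta_2\sim\zeta_3$, with $n$ large. Hence there is $\zeta\in\Sigma$ with $\xi\sim\zeta\sim\eta$. For $n$ large, $\xi+n\zeta$ belongs to $\Sigma$ and $\xi+n\zeta\sim\eta$, so $\xi+\eta+n\zeta\in\Sigma$. For $n$ large we also have $\xi+\eta+n\zeta\sim\zeta$, and \eqref{eq:rule} gives $\xi+\eta\in\Sigma$.
\end{proof}

\section{Control of unitary operators}\label{sec:unitary}

In \cite{BP2}, STAC is deduced from the control of phases through the theorems of Moser and Thurston on diffeomorphisms. We obtain the stronger property STOC by a different argument, which uses the time contraction by dilations of \cite{BP1}.

\begin{proposition}\label{prop:unitary}
If $\cP$ is full, then \eqref{eq:schro} is STOC.
\end{proposition}

\begin{proof}
We call \emph{word} a finite product of operators on $L^2(\R^d)$ of the form $e^{it\Delta}$ with $t\ge0$, or $e^{i\varphi}$ with $\varphi$ real and measurable.

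\step{Step 1: The words are dense in the unitary group of $L^2(\R^d)$.}
Let $\mathfrak g$ be the set of bounded self-adjoint operators $K$ such that $e^{itK}$ lies in the closure of the words for all $t\in\R$. By the Lie product formulas, $\mathfrak g$ is a norm-closed real vector space, stable under $i[\cdot,\cdot]$. Hence $\mathfrak g_\C=\mathfrak g+i\mathfrak g$ is a norm-closed Lie algebra. It contains the indicator functions and, by Lemma \ref{lem:reverse}, the heat operator $K=e^\Delta$, whose kernel $k(x-y)$ is positive.

Let $Q,Q'$ be disjoint cubes. Then $Y=-[1_Q,[1_{Q'},K]]=1_QK1_{Q'}+1_{Q'}K1_Q$ belongs to $\mathfrak g_\C$, and so does $\frac12(Y+[1_Q,Y])=1_QK1_{Q'}$. The kernels $1_Q(x)k(x-y)1_{Q'}(y)$ span a dense subspace of $L^2(\R^{2d})$, because $k>0$ and the diagonal is negligible. So $\mathfrak g$ contains all self-adjoint operators of finite rank. Their exponentials are dense in the unitary group.

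\step{Step 2: Each word is realised at small scale and in small time.}
Let $\Omega=\R^d$ if $M=\R^d$, and $\Omega=(-\pi,\pi)^d$ if $M=\T^d$. We identify $L^2(M)$ with the subspace $L^2(\Omega)$ of $L^2(\R^d)$. Unitary operators on $L^2(M)$ are extended by the identity on the orthogonal complement, and $H$ is extended by $0$. For $\psi\in C_c^\infty(\R^d)$ and small $\lambda>0$, the function $D_\lambda^{-1}\psi$ is supported in $\Omega$, and
\[
\lambda^2D_\lambda HD_\lambda^{-1}\psi=-(\nabla-i\lambda A(\lambda x))^2\psi+\lambda^2V(\lambda x)\psi\longrightarrow-\Delta\psi\qquad(\lambda\to0).
\]
By (F1), and without any assumption on $\cP$, we get
\begin{equation}\label{eq:zoom}
D_\lambda e^{-i\lambda^2tH}D_\lambda^{-1}\longrightarrow e^{it\Delta}\qquad(\lambda\to0).
\end{equation}
Similarly, if $\varphi_\lambda$ is the restriction of $\varphi(\cdot/\lambda)$ to $\Omega$, then $e^{i\varphi_\lambda}\in\cG$ and $D_\lambda e^{i\varphi_\lambda}D_\lambda^{-1}\to e^{i\varphi}$. So for every word $w$ there are $c\ge0$ and $L_\lambda\in\cG_{c\lambda^2}$ such that $D_\lambda L_\lambda D_\lambda^{-1}\to w$.

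\step{Step 3: Conclusion.}
Fix a unitary operator $L$ on $L^2(M)$, states $\psi_1,\dots,\psi_n$ and $\varepsilon>0$. Choose a closed cube $Q\subset\Omega$, centred at $0$, outside which all $\psi_l$ and $L\psi_l$ have norm less than $\varepsilon$. Let $\varphi\in C_c^\infty(\Omega)$ equal $|x|^2/2$ near $Q$. By Proposition \ref{prop:flows}(1), the field $f=\nabla\varphi$ is admissible. Since $\cP$ is full, the magnetic phase can be removed, so $\cL_{\phi_f^t}\in\cG$ for all $t$.

For $0<\lambda<1$, let $N_\lambda$ be this operator at $t=-\log\lambda$. It agrees with $D_\lambda^{-1}$ on functions supported in $Q$. Hence $\|D_\lambda N_\lambda\psi-\psi\|\le2\varepsilon$ when $\psi$ is one of the $\psi_l$ or $L\psi_l$. By Step 1, there is a word $w$ with $\|w\psi_l-L\psi_l\|<\varepsilon$ for all $l$. With $L_\lambda$ as in Step 2, we have $N_\lambda^{-1}L_\lambda N_\lambda\in\cG_{c\lambda^2}$, and
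\[
\|N_\lambda^{-1}L_\lambda N_\lambda\psi_l-L\psi_l\|
=\|(D_\lambda L_\lambda D_\lambda^{-1})D_\lambda N_\lambda\psi_l-D_\lambda N_\lambda L\psi_l\|\le6\varepsilon
\]
for all small $\lambda$. Therefore $L\in\cG$.
\end{proof}

\section{Proof of Theorems \ref{thm:trap} and \ref{thm:uniform}}\label{sec:trap}

\subsection{Consequences of the quadratic control}

Let $\chi(x)=\int_0^1\la A(\sigma x),x\ra\,d\sigma$, which is a $C^1$ function, and let $\widetilde A=A-\nabla\chi$ be the potential in the Poincar\'e gauge. It is continuous and $d\widetilde A=B$ in the sense of distributions. Differentiation under the integral gives
\begin{equation}\label{eq:poincare}
\la\widetilde A(x),v\ra=\int_0^1\sigma B(\sigma x)(x,v)\,d\sigma,\qquad\text{so that}\quad\la\widetilde A(x),x\ra=0 .
\end{equation}
The closed semigroup $\cG'=e^{-i\chi}\cG e^{i\chi}$ contains the same multiplication operators as $\cG$.

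\begin{proposition}\label{prop:trap}
Let $M=\R^d$ and $|x|^2\in\cP$.
\begin{enumerate}
\item If $g\in\cP$ and $\lambda>0$, then $g(\lambda\,\cdot)\in\cP$. If $g$ is also smooth, the homogeneous terms of its Taylor series at $0$ belong to $\cP$.
\item $\cG'$ contains $D_\lambda$ for all $\lambda>0$, and $e^{it\Delta}$ for all $t\in\R$.
\item If $g,h\in\cP$ are smooth, then $\Gamma(g,h)\in\cP$.
\item If $\varphi\in\cP$ is smooth and $\nabla\varphi\in{\rm Vec}(\R^d)$, then $\la\widetilde A,\nabla\varphi\ra\in\cP$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{1.} By Proposition \ref{prop:flows}(1), the field $x=\nabla(|x|^2/2)$ is admissible. This gives the first claim. The Taylor terms $g_n$ are then obtained by induction, as the limits of $\lambda^{-n}\big(g(\lambda\,\cdot)-\sum_{l<n}\lambda^lg_l\big)$ when $\lambda\to0$.

\emph{2.} The magnetic flow of the field $x$ at time $\log\lambda$ is $e^{i\chi}D_\lambda e^{-i\chi}$, so $D_\lambda\in\cG'$. For $t\ge0$, conjugating $e^{-i\lambda^2tH}$ by this flow gives
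\[
e^{i\chi}\,e^{-i\chi(\lambda\cdot)}\big(D_\lambda e^{-i\lambda^2tH}D_\lambda^{-1}\big)e^{i\chi(\lambda\cdot)}\,e^{-i\chi}\in\cG_{\lambda^2t}.
\]
Since $\chi(0)=0$, \eqref{eq:zoom} shows that this operator tends to $e^{i\chi}e^{it\Delta}e^{-i\chi}$ as $\lambda\to0$. Thus $e^{it\Delta}\in\cG'$ for $t\ge0$, and Lemma \ref{lem:reverse} gives the negative times.

\emph{3.} For every $t\in\R$, the operator $e^{-i\lambda g}e^{it\Delta/\lambda^2}e^{i\lambda g}\in\cG'$ tends to $e^{-it|\nabla g|^2}$ as $\lambda\to\infty$, by (F1). So $|\nabla g|^2\in\cP$, and we conclude by polarisation.

\emph{4.} Let $f=\nabla\varphi$. By item 3 and Proposition \ref{prop:flows}(1), $\cM_f^t\in\cG$. The proof of that proposition, carried out in $\cG'$ with $-\Delta$ in place of $H$, gives $\cL_{\phi_f^t}\in\cG'$. Hence $\cG$ contains
\[
\cM_f^t\,e^{i\chi}\cL_{\phi_f^{-t}}e^{-i\chi}=\exp\Big(-i\int_0^t\la\widetilde A,f\ra\circ\phi_f^s\,ds\Big)
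\]
for all $t\in\R$. Take $t=r/n$, raise to the power $n$ and let $n\to\infty$. This gives $e^{-ir\la\widetilde A,f\ra}\in\cG$.
\end{proof}

\begin{remark}\label{rem:dense}
By \cite[Proposition 14]{BP1}, there is a dense set of $W\in L^\infty(\R^d,\R)$ with the following property: the semigroup generated by the operators $e^{i\sigma(\Delta-|x|^2+\alpha W)}$, $\sigma\ge0$, $\alpha\in\R$, has all its orbits dense in $\mathcal S$. If $|x|^2$ and $W$ are control potentials, this semigroup lies in $\cG'$ by item 2 and (F2). So (P1) holds for every $A\in C^1$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:trap}}

Necessity follows from Theorem \ref{thm:obstruction}. By Proposition \ref{prop:unitary}, it suffices to prove that $\cP$ is full unless the system is quadratic or split.

\step{Step 1: $\cP$ contains the linear functions.}
Let $E_*=\{v\in\R^d;\ \la v,x\ra\in\cP\}$, and let $a\in E_*$. Then $|x-a|^2\in\cP$, so Proposition \ref{prop:trap} applies with the origin moved to $a$. By item 1,
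\[
\la\nabla W_j(a),x-a\ra=\lim_{\lambda\to0}\lambda^{-1}\big(W_j(a+\lambda(x-a))-W_j(a)\big)
\]
belongs to $\cP$. Thus $\nabla W_j(a)\in E_*$.

Let $v\in E_*$. By item 4 and \eqref{eq:poincare}, $\cP$ contains $\int_0^1\sigma B(a+\sigma(x-a))(x-a,v)\,d\sigma$. The same rescaling at $a$ gives $B(a)(x-a,v)\in\cP$. The linear form $B(a)(\cdot,v)$ is therefore represented by a vector of $E_*$, so it vanishes on $E_*^\perp$. Hence $E_*$ is invariant, and $E_*=\R^d$.

We record three consequences.
\begin{itemize}
\item All constant fields are admissible. So $\cP$ is stable under translations, under differentiation of its smooth elements, and under mollification of its locally integrable elements. It contains the homogeneous Taylor terms of its smooth elements at every point.
\item Let $s=\la v,x\ra$ with $v\neq0$. If $s^3\in\cP$, then $v\in\Sigma$. Indeed, $\Gamma(s^3,s^n)=3n|v|^2s^{n+1}$, so $\cP$ contains all powers of $s$.
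\item By Proposition \ref{prop:trap}(4), the components $\widetilde A_k$ belong to $\cP$.
\end{itemize}

\step{Step 2: If $\Sigma=\{0\}$, the system is quadratic.}
Suppose that $\cP$ contains a nonzero homogeneous cubic polynomial $c$. We use the classical device of maximising $c$ on the unit sphere. After multiplying $c$ by a constant, we can choose orthonormal coordinates $(s,y)\in\R\times\R^{d-1}$ in which the maximum is $c(1,0)=1$. Then $c(1,y)\le(1+|y|^2)^{3/2}$ for all $y$. After a rotation in $y$, it follows that
\[
c=s^3+s\sum_j\mu_jy_j^2+c_0(y),\qquad\mu_j\le\tfrac32 .
\]
The operator $\frac12\Gamma(\partial_sc,\cdot)=3s\partial_s+\sum_j\mu_jy_j\partial_{y_j}$ preserves the homogeneous cubics of $\cP$. It is diagonal on monomials. The eigenvalue of $s^3$ is $9$, and those of the other cubic monomials are at most $15/2$. Applying a suitable polynomial in this operator to $c$ gives $s^3\in\cP$. This contradicts $\Sigma=\{0\}$.

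So every smooth element of $\cP$ has vanishing third derivatives. By mollification, every locally integrable element of $\cP$ is a polynomial of degree at most $2$. This applies to the $W_j$ and to the $\widetilde A_k$.

Let $\alpha$ be the homogeneous part of degree $2$ of $\widetilde A$. By Proposition \ref{prop:trap}(4), $\la\widetilde A,\nabla\widetilde A_k\ra\in\cP$, so its cubic part $\la\alpha,\nabla\alpha_k\ra$ vanishes. By \eqref{eq:poincare}, $\la\alpha,x\ra=0$. Differentiating this identity along $\alpha$ gives
\[
0=|\alpha|^2+\sum_kx_k\la\alpha,\nabla\alpha_k\ra=|\alpha|^2 .
\]
Thus $\widetilde A$ is affine and $B$ is constant.

\medskip

From now on $\Sigma\neq\{0\}$. Since $\Sigma$ is stable under dilations, the group $E=\Lambda_1$ of Proposition \ref{prop:freq} is a linear subspace. Let $F=E^\perp$. Then $\Sigma\subset E\cup F$, and $\cP$ contains all measurable functions of $x'$. If $F=\{0\}$, then $\cP$ is full. We assume that $F\ne\{0\}$, and we prove that the system is split.

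\step{Step 3: Every locally integrable element of $\cP$ splits.}
Let $v\in E$ and $w\in F$ be unit vectors, and set $s=\la v,x\ra$, $y=\la w,x\ra$. We claim that $s^2y\notin\cP$. Otherwise, since $\Gamma(s^2y,s^2y)=4s^2y^2+s^4$, we get $s^2y^2\in\cP$. Differentiation in $s$ gives $sy,\ sy^2\in\cP$. Then $\Gamma(sy^2,sy)=y^3+2s^2y$ gives $y^3\in\cP$. So $(s+y)^3\in\cP$ and $v+w\in\Sigma$, which contradicts $\Sigma\subset E\cup F$.

Let $g\in\cP$ be smooth, and let $S$ be its Hessian matrix at some point. Then $\cP$ contains $\Gamma(s^3,\la Sx,x\ra)=6s^2\la Sv,x\ra$. Subtracting a function of $x'$, we get $s^2\la Sv,x''\ra\in\cP$. By the claim, $Sv\in E$. So the mixed second derivatives of $g$ vanish, and $g$ splits. The general case follows by mollification. In particular, each $W_j$ splits.

\step{Step 4: The mixed components of $B$ vanish.}
Write $\widetilde A=\widetilde A'+\widetilde A''$ with values in $E$ and $F$. Let $v\in E\setminus\{0\}$, $a\in F$ and $\theta\in\R$. By Proposition \ref{prop:trap}(4), the function $\cos(\la v,x\ra+\theta)\la\widetilde A,v\ra$ belongs to $\cP$, so it splits. Hence $\cos(\la v,x\ra+\theta)\,\delta_a\la\widetilde A,v\ra$ does not depend on $x'$. The cosine vanishes for some $x'$, so this product is zero. As $\theta$ is arbitrary, $\widetilde A'$ depends only on $x'$.

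The components of $\widetilde A''$ split, so $\widetilde A''(x)=\widetilde A''(x'')+h(x')$ with $h:E\to F$ and $h(0)=0$. By \eqref{eq:poincare},
\[
\la\widetilde A'(x'),x'\ra+\la\widetilde A''(x''),x''\ra+\la h(x'),x''\ra=0 .
\]
Taking $x''=0$, and then $x'=0$, shows that the first two terms vanish. Hence $h=0$. So $\widetilde A''$ depends only on $x''$, and $B=d\widetilde A$ vanishes on $E\times F$. The system is split. \qed

\subsection{Proof of Theorem \ref{thm:uniform}}

Statement 2 implies statement 1. Suppose that statement 3 fails. If $d=3$ and $W=W'(x_1,x_2)+W''(x_3)$, the system is split. If $W\circ R=W$ with $R\in\mathcal O_d\setminus\{I\}$, then $S\psi=\psi\circ R$ commutes with the propagators for $V=0$, and we argue as in the periodic case of Section \ref{sec:obstruction}. In both cases the system is not STAC.

We now assume statement 3 and prove that $\cP$ is full. Here $\chi=0$, so $\cG'=\cG$. Set $z=x_1+ix_2$, $\rho=|z|$ and $\partial_\vartheta=x_1\partial_2-x_2\partial_1$. By \emph{monomial} we mean a function $z^k\bar z^lx_3^n$, with $n=0$ if $d=2$. Let $\mathcal Q$ be the space of polynomials in $\cP_\C$.

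\step{Step 1: $\mathcal Q$ contains $\rho^2$ and is spanned by monomials.}
The operator $K=H+\Delta=2ib\partial_\vartheta+b^2\rho^2+V$ is essentially self-adjoint on $C_c^\infty$. Indeed, $V$ is bounded and the unitary group generated by $K-V$ preserves $C_c^\infty$. By Proposition \ref{prop:trap}(2) and (F2), $e^{-i\tau K}\in\cG_\tau$. If $\varphi\in\cP$ is smooth and $r\in\R$, then (F1) gives
\[
e^{-ir\varphi/\tau}e^{-i\tau K}e^{ir\varphi/\tau}\longrightarrow e^{2ibr\,\partial_\vartheta\varphi}\qquad(\tau\to0).
\]
So $\partial_\vartheta\varphi\in\cP$.

If $d=2$, then $\rho^2=|x|^2\in\cP$. Let $d=3$. For $t\ge0$, (F1) gives $D_\lambda e^{-itK/\lambda^2}D_\lambda^{-1}\to e^{-itb^2\rho^2}$ as $\lambda\to\infty$. So $e^{-it\rho^2}\in\cG$ for $t\ge0$. Let $K_0=-\Delta+|x|^2$ and $K_1=K_0+3\rho^2$. By (F2), $e^{-itK_1}\in\cG$ for $t\geq0$. The spectrum of $K_1$ consists of integers, so this holds for all $t$. By Lemma \ref{lem:reverse} and (F2), $3\rho^2=K_1-K_0\in\cP$. Hence $x_3^2\in\cP$ too.

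Thus $\mathcal Q$ is stable under $\partial_\vartheta$, under $\Gamma(\rho^2,\cdot)=2\rho\partial_\rho$ and, if $d=3$, under $\Gamma(x_3^2,\cdot)=2x_3\partial_3$. The monomials are joint eigenvectors of these operators, with distinct joint eigenvalues. So $\mathcal Q$ is spanned by monomials. By Proposition \ref{prop:trap}(1), it contains every monomial occurring in the Taylor series of $W$ at $0$.

\step{Step 2: $|x|^4\in\cP$.}
For a monomial $p=z^k\bar z^lx_3^n\in\mathcal Q$, the space $\mathcal Q$ contains both terms of
\[
\Gamma(p,\bar p)=2(k^2+l^2)\rho^{2(k+l-1)}x_3^{2n}+n^2\rho^{2(k+l)}x_3^{2(n-1)} .
\]

Let $d=2$. The function $W$ is bounded and not constant, so it is not a polynomial. By analyticity we can take $k+l\ge3$. We obtain $q=\rho^{2\mu}\in\mathcal Q$ with $\mu\ge2$. Let $Y=q/\rho^2$. Iterating $\Gamma(q,\cdot)$ shows that $qY^j\in\mathcal Q$ for all $j\ge0$. On the set $O=\{\rho\ne0\}$, the quotient $|x|^4/q$ is a continuous function of $Y$, hence a pointwise limit of polynomials in $Y$. So $|x|^4\in\cP$.

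Let $d=3$. The function $W(x)-W(x_1,x_2,0)-W(0,0,x_3)+W(0)$ is bounded, vanishes at $0$ and is not identically zero. So it is not a polynomial, and we can take $k+l\ge1$, $n\ge1$ and $k+l+n\ge3$. We obtain $q=\rho^{2\mu}x_3^{2\nu}\in\mathcal Q$ with $\mu,\nu\ge1$. Let $Y=q/\rho^2$ and $Z=q/x_3^2$. If $g=\rho^{2\mu'}x_3^{2\nu'}$ with $\mu',\nu'\ge1$, then
\[
\Gamma(q,g)=4\mu\mu'\,Yg+4\nu\nu'\,Zg .
\]
By Step 1 and induction, $qY^jZ^{j'}\in\mathcal Q$ for all $j,j'\ge0$. Since $(\mu-1)(\nu-1)-\mu\nu\neq0$, the functions $\rho$ and $|x_3|$ are continuous functions of $(Y,Z)$ on $O=\{\rho x_3\ne0\}$. As before, $|x|^4\in\cP$.

\step{Step 3: Conclusion.}
For homogeneous $p,q\in\mathcal Q$ we have
\[
\Gamma(|x|^4,p)=4(\deg p)\,|x|^2p,\qquad \Gamma(|x|^2p,q)=|x|^2\Gamma(p,q)+2(\deg q)\,pq .
\]
The first identity shows that $\mathcal Q$ is stable under multiplication by $|x|^2$. The second then shows that $\mathcal Q$ is an algebra.

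Suppose that $\mathcal Q$ does not separate two points $x,y\in O$. They have the same $\rho$, and the same $x_3^2$ if $d=3$, so $y=Rx$ with $R\in\mathcal O_d$. Each monomial $p$ satisfies $p\circ R=c_pp$ for some constant $c_p$, and $p(x)\ne0$. So $c_p=1$ for every monomial in the Taylor series of $W$. By analyticity $W\circ R=W$, whence $R=I$ and $x=y$.

By the Stone--Weierstrass theorem, every real continuous function on $O$ is a locally uniform limit of elements of $\cP$. Since $O$ is open and has full measure, $\cP$ is full. We conclude by Proposition \ref{prop:unitary}. \qed

\section{Proof of Theorem \ref{thm:dipole}}\label{sec:dipole}

We need two facts of classical spectral analysis in the sense of Beurling, and we include their proofs. Here $\widehat g$ is the Fourier transform of $g$ as a tempered distribution on $\R^d$. Bounded functions on $\T^d$ are $o(|x|)$ when viewed on $\R^d$.

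\begin{lemma}\label{lem:spectrum}
Let $g\in L^\infty_{\rm loc}(\R^d,\C)$ satisfy $g(x)=o(|x|)$.
\begin{enumerate}
\item If $\cP$ is stable under translations and $g\in\cP_\C$, then $\operatorname{supp}\widehat g\subset\Sigma$.
\item If $\prod_{l=1}^n(e^{i\la a_l,\xi\ra}-1)=0$ for all $\xi\in\operatorname{supp}\widehat g$, then $\delta_{a_1}\cdots\delta_{a_n}g=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{1.} Let $\xi\in\R^d\setminus\Sigma$. The space $\cP_\C\cap L^1_{\rm loc}$ is closed in $L^1_{\rm loc}(\R^d)$ and does not contain $e_\xi$. By the Hahn--Banach theorem, there is a bounded compactly supported $h$ such that $\int h(-x)e_\xi(x)\,dx\ne0$ and $\int h(-x)g(x+a)\,dx=0$ for all $a$. This means that $\widehat h(\xi)\neq0$ and $h*g=0$. So $\widehat h\,\widehat g=0$, and $\xi\notin\operatorname{supp}\widehat g$.

\emph{2.} The distribution $\widehat g$ has finite order. It is annihilated by any smooth function vanishing to a sufficiently high order on its support \cite[Theorem 2.3.3]{Hor}. So $(\delta_{a_1}\cdots\delta_{a_n})^Ng=0$ for some $N$. Now suppose that $h=o(|x|)$ and $\delta_a^2h=0$. Then $h(x+ja)=h(x)+j\,\delta_ah(x)$ for all $j\geq0$ and almost every $x$, which forces $\delta_ah=0$. Applying this remark repeatedly lowers each exponent from $N$ to $1$.
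\end{proof}

\begin{proposition}\label{prop:dipole}
Assume that $\R^d$ has a basis of admissible constant fields, and that each $W_j$ is linear or $o(|x|)$. Then $\cP$ is full in each of the following cases:
\begin{itemize}
\item[(i)] $B=o(|x|)$, and the system is neither periodic nor split;
\item[(ii)] the system obtained by setting $A=0$ is neither periodic nor split.
\end{itemize}
\end{proposition}

\begin{proof}
By Proposition \ref{prop:flows}, $\cP$ is stable under translations and contains every $B_{jk}$. Let $\mathcal F$ consist of those $W_j$ which are $o(|x|)$, together with the $B_{jk}$ in case (i). By Lemma \ref{lem:spectrum}(1), $\operatorname{supp}\widehat g\subset\Sigma$ for all $g\in\mathcal F$. The linear $W_j$ split along every decomposition and have constant differences, so they play no role below.

\step{Step 1: $\Sigma$ generates a dense subgroup of $\widehat M$.}
Otherwise, by duality, there is $a\in M\setminus\{0\}$ such that $e^{i\la a,\xi\ra}=1$ for all $\xi\in\Sigma$. By Lemma \ref{lem:spectrum}(2), $\delta_ag=0$ for all $g\in\mathcal F$. This contradicts the absence of periods.

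\step{Step 2: $\Sigma$ is a group.}
Write $\Sigma=\Lambda_1\cup\dots\cup\Lambda_r$ as in Proposition \ref{prop:freq}, and suppose that $r\ge2$. Let $E=\operatorname{span}\Lambda_1$ and $F=E^\perp$. Then $\Sigma\subset E\cup F$, and by Step 1 the space $F$ is spanned by $\Lambda_2,\dots,\Lambda_r$. For $a\in E$ and $a'\in F$, the function $(e^{i\la a,\xi\ra}-1)(e^{i\la a',\xi\ra}-1)$ vanishes on $E\cup F$. By Lemma \ref{lem:spectrum}(2), every $W_j$ splits. In case (ii) this is already a contradiction.

In case (i), take nonzero $\xi\in\Lambda_1$ and $\eta\in\Lambda_l$ with $l\ge2$, and let $g=B(\xi,\eta)$. Proposition \ref{prop:freq}(2), applied to $n\xi$ and $n\eta$, gives $e_{n(\xi+\eta)}\,g\in\cP_\C$ for all $n\geq1$. By Lemma \ref{lem:spectrum}(1),
\[
n(\xi+\eta)+\operatorname{supp}\widehat g\subset E\cup F\qquad\text{for all }n\ge1 .
\]
For any fixed $\zeta$, the vector $n(\xi+\eta)+\zeta$ lies outside $E\cup F$ when $n$ is large. So $g=0$. Hence $B$ vanishes on $E\times F$ and the system is split, a contradiction.

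\medskip
Thus $\Sigma$ is a closed and dense subgroup of $\widehat M$. So $\Sigma=\widehat M$ and $\cP$ is full.
\end{proof}

In view of Theorem \ref{thm:obstruction} and Propositions \ref{prop:unitary} and \ref{prop:dipole}, Theorem \ref{thm:dipole} follows once we find a basis of admissible constant fields.

\subsection{On $\R^d$}

The function $x_j$ belongs to $\cP$ and $|\nabla x_j|^2$ is constant. By Proposition \ref{prop:flows}(1), the coordinate fields are admissible.

\subsection{On $\T^d$}

Let $k\in\Sigma$ be one of the $d$ independent vectors in assumption (b). The admissible fields $f_{k,\alpha}$ move each point $x\in\R^d$ along the line $x+\R k$, and $s=\la k,x\ra$ evolves by $\dot s=|k|^2\cos(s+\alpha)$.

The fields $\partial_s$, $\cos s\,\partial_s$ and $\sin s\,\partial_s$ span the Lie algebra of the standard action on $\R$ of the universal cover of $PSL_2(\R)$. The last two generate this Lie algebra, so their flows generate this connected group. In particular, for every $t\in\R$, the translation $s\mapsto s+t|k|^2$ is a finite composition of their flows.

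Consider the corresponding product of magnetic flows, which belongs to $\cG$. In \eqref{eq:product} we have $P(x)=x+tk$, and the path $\gamma_x$, lifted to $\R^d$, stays in the line $x+\R k$. The integral of $A$ along a path contained in a line depends only on its endpoints. The product therefore equals $\cM_k^t$, and $k$ is admissible. This completes the proof of Theorem \ref{thm:dipole}. \qed

\begin{proof}[Proof of Corollary \ref{cor:examples}]
\emph{1.} If $\delta_aW$ is constant for some $a\neq0$, the decay of $W$ gives $\delta_aW=0$, and then $W=0$. If $W$ splits and $a\in E$, then $\delta_aW$ is independent of $x''$ and tends to $0$. So again $\delta_aW=0$ and $W=0$. Thus Theorem \ref{thm:dipole}(2) applies.

\emph{2.} The system is periodic exactly when $B$ has a nonzero period. If $B$ has a limit at infinity, this happens exactly when $B$ is constant. If the system is split, then $B|_{E\times E}$ is independent of $x''$ and $B|_{F\times F}$ is independent of $x'$. The existence of a limit again forces $B$ to be constant. When $d=2$, a split system has $B=0$ and is therefore periodic. We conclude by Theorem \ref{thm:dipole}(1).

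\emph{3.} The system is not periodic. The function $\cos x_j$ splits exactly when the $j$-th coordinate axis lies in $E$ or in $F$. So the system is split exactly when the graph is disconnected.
\end{proof}

\section{Proof of Theorem \ref{thm:hall}}\label{sec:hall}

After a change of gauge we may assume that
\[
A=(0,\ bx_1+\gamma),\qquad \gamma(x)=\int_{-\infty}^{x_1}\beta(s,x_2)\,ds .
\]
The function $\gamma$ is $C^1$, and it is bounded together with its gradient. For some $R>0$, it equals $0$ when $x_1<-R$ and $X(x_2)$ when $x_1>R$. Let $p=-i\partial_2$, so that
\[
H=-\partial_1^2+(p-bx_1-\gamma)^2+V .
\]
Let $S_1^t$ and $S_2^t$ be the translations $\psi\mapsto\psi(x_1+t,x_2)$ and $\psi\mapsto\psi(x_1,x_2+t)$. In Steps 1 to 3 we assume that $b\ne0$ and $X\not\equiv0$, and we set $G(x_2)=\int_{-\infty}^{x_2}X(s)\,ds$.

\step{Step 1: If $tb>0$, then $e^{iG}S_2^te^{-iG}$ and $S_2^{-t}$ belong to $\cG$.}
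Since $x_1\in\cP$ and $A_1=0$, Proposition \ref{prop:flows}(1) gives $S_1^a\in\cG$ for all $a\in\R$. With $\Pi_a=p-bx_1-\gamma(x_1+a,x_2)$, we have on $C_c^\infty$
\[
S_1^aHS_1^{-a}-b^2a^2=-\partial_1^2+\Pi_a^2+V(x_1+a,x_2)-2ba\,\Pi_a .
\]
On any fixed compact set, $\Pi_a$ equals $\Pi_+=p-bx_1-X$ for large positive $a$, and $\Pi_-=p-bx_1$ for large negative $a$.

Fix $t\neq0$. Let $a$ tend to infinity with the sign of $tb$, and put $\tau=t/(2ba)>0$. Since $V$ is bounded, (F1) shows that $e^{i\tau b^2a^2}S_1^ae^{-i\tau H}S_1^{-a}\in\cG_\tau$ converges to
\[
e^{it\Pi_+}=e^{-itbx_1}e^{iG}S_2^te^{-iG}\quad\text{if }tb>0,\qquad
e^{it\Pi_-}=e^{-itbx_1}S_2^t\quad\text{if }tb<0 .
\]
The factor $e^{-itbx_1}$ can be removed because $x_1\in\cP$.

\step{Step 2: $S_2^t\in\cG$ for all $t$, and $X\in\cP$.}
Multiply the two operators of Step 1 in both orders. This shows that $e^{i(G-G(\cdot+t))}$ and $e^{i(G(\cdot-t)-G)}$ belong to $\cG$ when $tb>0$. As $|t|\to\infty$, the functions $G(\cdot\pm t)$ converge pointwise to constants. So $e^{\pm iG}\in\cG$, and Step 1 now gives $S_2^t\in\cG$ for all $t$.

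Consequently, $S_2^te^{iG}S_2^{-t}e^{-iG}=e^{i(G(\cdot+t)-G)}$ belongs to $\cG$ for all $t$. Take $t=r/n$, raise to the power $n$ and let $n\to\infty$. We get $e^{irX}\in\cG$ for all $r\in\R$.

\step{Step 3: The system is STOC.}
By Steps 1 and 2, $\cP$ is stable under translations. The function $X$ is nonzero and compactly supported in $x_2$, so its one-dimensional Fourier transform is a nonzero entire function. Lemma \ref{lem:spectrum}(1) gives $\{0\}\times\R\subset\Sigma$. Hence $x_2=\lim_{\varepsilon\to0}\varepsilon^{-1}\sin(\varepsilon x_2)$ belongs to $\cP$, and both coordinate fields are admissible. The field $B$ is not constant and has a limit at infinity, so the system is neither periodic nor split. We conclude by Propositions \ref{prop:dipole} and \ref{prop:unitary}.

\step{Step 4: If $b=0$ or $X\equiv0$, the system is not STAC.}
If $X\equiv0$, then $\gamma$ has compact support. So in both cases $bx_1\gamma$ is bounded. For $u\in\R$, write
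\[
H_u:=H+ux_1=\big(-\partial_1^2+(p-bx_1)^2+ux_1\big)-(p\gamma+\gamma p)+\big(2bx_1\gamma+\gamma^2+V\big).
\]
Let $J=(p+i)^{-1}$. The first term commutes with $J$ on Schwartz functions, and the third term is bounded. For the second term we have
\[
[p\gamma+\gamma p,J]=p[\gamma,J]+[\gamma,J]p,\qquad [\gamma,J]=-iJ(\partial_2\gamma)J ,
\]
so this commutator is bounded too. Hence there is a constant $C$, independent of $u$, such that
\[
|\la J\psi,H_u\psi\ra-\la JH_u\psi,\psi\ra|\le C\|\psi\|^2
\]
for all $\psi\in C_c^\infty$. Since $C_c^\infty$ is a core, the bound extends to $D(H_u)$.

On an interval where the control is constant, $t\mapsto\la J\psi(t),\psi(t)\ra$ is therefore $C$-Lipschitz for initial states in $D(H_u)\cap\mathcal S$. By density this holds for all initial states in $\mathcal S$. So this quantity changes by at most $CT$ along any trajectory of duration $T$. It is continuous on $\mathcal S$ and ignores global phases, and it is not constant because $J$ is not a scalar. Hence the system is not STAC. \qed

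\end{document}
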